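\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{problem}{\textbf{Problem}}
\makeatletter
\@ifundefined{proof}{\newenvironment{proof}{\par\noindent{\it Proof: }}{\hfill$\blacksquare$\par}}{}
\makeatother
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf A Short Proof of Resilient Output Containment\\ for Minimum-Phase Followers over Leader-Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the containment guarantees that Nematollahi, Khorasani, and Meskin obtained for their two-layer adaptive controller. The setting is unchanged. The followers are heterogeneous, linear, and minimum phase, with measured external states, and each is reachable from a leader in a fixed digraph. The leaders' positions and velocities have unknown finite bounds. The actuator attacks obey a known growth envelope and leave the controller positive input authority. Both layers are analyzed with one scalar lemma, based on an elementary alternative: either the signal driving an adaptive gain is integrable, or the gain eventually exceeds every constant. Each layer then needs a single differential inequality. Asymptotic attack recovery, asymptotic containment of the commands, and practical containment of the outputs follow, with the original residual. The proof uses no gain-augmented Lyapunov functions, subdifferentials, Barbalat arguments, or cheap-control asymptotics. It also removes the requirement that the Riccati parameter be large.
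\end{abstract}

\section{INTRODUCTION}
Containment control steers a group of followers into the convex hull of several moving leaders \cite{cao}. The task is harder when the followers know neither a model of the leaders nor a bound on their speed, and harder again when the followers' actuators may be corrupted. Nematollahi, Khorasani, and Meskin \cite{nkm} handle both difficulties on directed graphs by combining an adaptive network protocol with an adaptive virtual actuator. Their main result has three parts: local recovery from attacks \cite[Thm.~1]{nkm}, containment of the generated commands \cite[Thm.~2]{nkm}, and practical containment of the outputs \cite[Cor.~1]{nkm}.

The proof in \cite{nkm}, which is the only one known to us, follows the Lyapunov approach to continuous robust control with integrable boundary layers \cite{qu,wu}. In each layer, ideal gains are selected, squared gain errors are added to a Lyapunov function, the resulting cross terms and leakage terms are estimated, and Barbalat's lemma is applied. The local layer also relies on a cheap-control limit of a Riccati equation and a Schur-complement estimate. The network layer is treated through Dini derivatives and subgradient selections.

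High-gain adaptive control suggests another route. There, a monotone gain is shown to be bounded directly from the fact that it integrates the error; see \cite{wb,ir} and the survey \cite[Sec.~1.1]{bir}. In networks, agents with bounded and unbounded gains are distinguished in \cite{ssn}, where a dead-zone adaptation gives approximate synchronization. The gains of \cite{nkm} are not monotone. Their leakage is integrable, however, so they stay within constant factors of monotone gains, and this classical reasoning remains available.

This note uses that observation to prove all three parts of the result of \cite{nkm}. First, one scalar lemma handles every adaptive gain in the architecture and supplies both boundedness and convergence. Second, the zero-dynamics coupling is treated as one more matched perturbation. This eliminates the cheap-control step and extends local recovery to every positive Riccati parameter. Third, the network estimate is obtained by comparing each agent's speed with the speeds of its neighbors.

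The controller is that of \cite{nkm}. We also take from \cite{nkm} the form of the local quadratic function, the weighted disagreement $J$ and the idea of squaring it, and the filter identity used in the last step. Weighted sums of functions of the disagreements appear earlier in finite-time consensus \cite{wx}. No lemma of \cite{nkm} is invoked.

\section{Problem Formulation}
Vector norms are Euclidean, matrix norms are induced, and inequalities between vectors are entrywise. Differential inequalities and bounds on measurable signals hold for almost all $t$.

We use the Carath\'eodory existence theorem in the following form \cite[Sec.~I.5]{hale}. Consider a vector field on $[0,\infty)\times\mathcal D$, with $\mathcal D$ open, that is measurable in time. Suppose that on compact sets it has an integrable bound and an integrable Lipschitz modulus in the state. Then every initial state has a unique maximal solution on an interval $[0,t_*)$, and $t_*=\infty$ if this solution stays in a compact subset of $\mathcal D$.

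\subsection{Network Topology}
A set $\mathcal F$ of $M$ followers and a set $\mathcal T$ of $N$ leaders form a fixed digraph. Its weights $a_{ij}\ge0$ are positive exactly when $i$ receives information from $j$, and $a_{ii}=0$. The follower rows of the Laplacian are $[H_F\ \ L_{FL}]$, where $(H_F)_{ii}=\sum_{j\in\mathcal F\cup\mathcal T}a_{ij}$, $(H_F)_{ij}=-a_{ij}$ for $j\ne i$, and $(L_{FL})_{i\ell}=-a_{i\ell}$. In particular, $H_F\mathbf 1=-L_{FL}\mathbf 1$.

\begin{assumption}\label{as:graph}
Each follower can be reached by a directed path that starts at a leader.
\end{assumption}

It is well known that $H_F$ then has an entrywise nonnegative inverse. Indeed, suppose that $H_F\xi\ge0$ and $\xi_i=\min_j\xi_j<0$. Every term of
\[
(H_F\xi)_i=\sum_{j\in\mathcal F}a_{ij}(\xi_i-\xi_j)+\sum_{\ell\in\mathcal T}a_{i\ell}\xi_i
\]
is nonpositive, hence zero. Thus no edge enters the set of minimizers from outside, contrary to Assumption~\ref{as:graph}. Therefore $H_F\xi\ge0$ implies $\xi\ge0$, which gives both invertibility and nonnegativity. It follows that $W=-H_F^{-1}L_{FL}$ is row stochastic and that $p=H_F^{-\top}\mathbf 1$ has positive entries.

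\subsection{Follower and Leader Dynamics}
Follower $i$ has input $u_i\in\mathbb R^m$, output $y_i=C_ix_i\in\mathbb R^m$, and the normal form
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=A_ix_i+B_i(L_i\eta_i+\psi_iu_i),\\
\dot\eta_i&=\Gamma_i\eta_i+\Lambda_iy_i .
\end{aligned}
\end{equation}
The triple $(A_i,B_i,C_i)$ consists of $m$ integrator chains, so $(A_i,B_i)$ is controllable. The matrices are known, and $\psi_i$ is invertible.

\begin{assumption}\label{as:mp}
Each $\Gamma_i$ is Hurwitz.
\end{assumption}

\begin{assumption}\label{as:meas}
Follower $i$ measures its external state $x_i$.
\end{assumption}

The leaders' positions are $\phi_\ell(t)\in\mathbb R^m$, and $\Phi_L(t)=\{\phi_\ell(t):\ell\in\mathcal T\}$.

\begin{assumption}\label{as:lead}
Each $\phi_\ell$ is bounded and locally absolutely continuous on $[0,\infty)$, with $\|\dot\phi_\ell\|\le\bar\nu$. The bounds are unknown to the followers.
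\end{assumption}

\subsection{Actuator Attacks}
When follower $i$ commands $u_{i,\mathrm{nom}}$, its plant receives
\begin{equation}\label{eq:attack}
u_i=(I+K^u_{a_i}(t))u_{i,\mathrm{nom}}+K^x_{a_i}(x_i,t)x_i+w^{uc}_{a_i}(t).
\end{equation}
The constants in the next three assumptions are unknown.

\begin{assumption}\label{as:x}
The map $K^x_{a_i}$ is measurable in $t$ and Lipschitz on compact sets of states, with a locally integrable modulus. It satisfies $\|K^x_{a_i}(x,t)\|\le\kappa_x^i\,\omega_i(x,t)$. The known envelope $\omega_i\ge0$ is continuous, locally Lipschitz in $x$ (as usual, locally uniformly in $t$), and bounded on $\{\|x\|\le R,\ t\ge0\}$ for each $R$.
\end{assumption}

\begin{assumption}\label{as:u}
The map $K^u_{a_i}$ is continuous, with $\|K^u_{a_i}\|\le\kappa_u^i$. For some $\chi_i>0$, the matrix $\Delta_i=I+\psi_iK^u_{a_i}\psi_i^{-1}$ satisfies $s^\top\Delta_i(t)s\ge\chi_i\|s\|^2$ for all $s\in\mathbb R^m$.
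\end{assumption}

\begin{assumption}\label{as:w}
The signal $w^{uc}_{a_i}$ is continuous, with $\|w^{uc}_{a_i}\|\le\kappa_w^i$.
\end{assumption}

\begin{problem}\label{prob}
Under Assumptions~\ref{as:graph}--\ref{as:w}, show that the controller of \cite{nkm}, recalled below, keeps all signals bounded, and bound $\limsup_{t\to\infty}\dist(y_i(t),\co\Phi_L(t))$.
\end{problem}

\section{Control Architecture and Main Results}
\subsection{Command Filter, Error Dynamics, and a Gain Lemma}
Follower $i$ passes a command $r_i\in\mathbb R^m$ through the filter
\begin{equation}\label{eq:filter}
\dot z_i=F_iz_i+G_ir_i,\qquad F_i\text{ Hurwitz}.
\end{equation}
The filter is \emph{admissible} if, for some $\Pi_i=\col(\Pi_{i1},\Pi_{i2})$, $Q_i$, and $K_i$,
\begin{equation}\label{eq:embed}
\begin{aligned}
\Pi_iF_i&=\begin{bmatrix}A_i&B_iL_i\\ \Lambda_iC_i&\Gamma_i\end{bmatrix}\Pi_i+\begin{bmatrix}B_i\\0\end{bmatrix}Q_i,\\
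\Pi_iG_i&=\begin{bmatrix}B_i\\0\end{bmatrix}K_i,
\end{aligned}
\end{equation}
and $H_iF_i^{-1}G_i$ is invertible, where $H_i=C_i\Pi_{i1}$.

As observed in \cite{nkm}, such filters exist. One can take $\Pi_i=I$, $K_i=I$, and $Q_i=[K_{x_i}\ \ {-L_i}]$, where $K_{x_i}$ stabilizes each chain separately. Then \eqref{eq:embed} defines a block-triangular Hurwitz $F_i$, and $-H_iF_i^{-1}G_i$ is the diagonal matrix of the chains' nonzero static gains.

The actuator command is
\begin{equation}\label{eq:unom}
u_{i,\mathrm{nom}}=\psi_i^{-1}(Q_iz_i+K_ir_i+u_i^r),
\end{equation}
where $u_i^r$ is the recovery input. Put $e_{x_i}=x_i-\Pi_{i1}z_i$ and $e_{\eta_i}=\eta_i-\Pi_{i2}z_i$. Substituting \eqref{eq:attack}--\eqref{eq:unom} into \eqref{eq:plant} gives
\begin{equation}\label{eq:err}
\begin{aligned}
\dot e_{x_i}&=A_ie_{x_i}+B_i(\Delta_iu_i^r+w_i),\\
\dot e_{\eta_i}&=\Gamma_ie_{\eta_i}+\Lambda_iC_ie_{x_i},
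\end{aligned}
\end{equation}
where the zero-dynamics coupling is grouped with the attacks:
\begin{equation}\label{eq:w}
\begin{aligned}
w_i={}&L_ie_{\eta_i}+\psi_iK^x_{a_i}(e_{x_i}+\Pi_{i1}z_i)\\
&+\psi_iK^u_{a_i}\psi_i^{-1}(Q_iz_i+K_ir_i)+\psi_iw^{uc}_{a_i}.
\end{aligned}
\end{equation}
Here $K^x_{a_i}$ denotes the matrix $K^x_{a_i}(x_i,t)$.

Both layers will be analyzed with the inequality
\begin{equation}\label{eq:frac}
\frac{a^2}{a+\mu}\ge a-\mu,\qquad a\ge0,\ \mu>0,
\end{equation}
and the following lemma.

\begin{lemma}\label{lem:gain}
Let $0<t_*\le\infty$. On $[0,t_*)$, consider finitely many gains
\begin{equation}\label{eq:gain}
\dot k_j=b_j(h_j-\mu_jk_j),\qquad k_j(0)>0,\quad b_j>0,
\end{equation}
where $h_j\ge0$ is continuous and $\mu_j\ge0$ is integrable. Let $V\ge0$ be locally absolutely continuous, and suppose that
\begin{equation}\label{eq:key}
\dot V\le-U+\sum_jc_j(\theta-k_j)h_j+f
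\end{equation}
for constants $c_j>0$ and $\theta\ge0$, a continuous $U\ge0$, and an integrable $f$. Then $U$ and all $h_j$ are integrable on $[0,t_*)$, each $k_j$ stays in a compact subset of $(0,\infty)$, and $V$ is bounded and has a limit as $t\to t_*$.
\end{lemma}

\begin{proof}
Let $\bar k_j(t)=k_j(0)+b_j\int_0^th_j$. Variation of constants in \eqref{eq:gain} gives
\begin{equation}\label{eq:sandwich}
e^{-b_j\|\mu_j\|_{L_1}}\,\bar k_j\le k_j\le\bar k_j .
\end{equation}
We claim that $g_j=\max\{\theta+1-k_j,0\}\,h_j$ is integrable. If $h_j$ is integrable, this follows from $g_j\le(\theta+1)h_j$. Otherwise $k_j\to\infty$ by \eqref{eq:sandwich}, so the continuous function $g_j$ vanishes near $t_*$. Hence
\[
\dot V+U+\sum_jc_jh_j\le g:=|f|+\sum_jc_jg_j\in L_1[0,t_*).
\]
Integration bounds $V$, $\int U$, and $\int h_j$, and \eqref{eq:sandwich} then confines $k_j$. Finally, $V(t)-\int_0^tg$ is nonincreasing and bounded below, so $V$ converges.
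\end{proof}

\subsection{Local Recovery by the Virtual Actuator}
Fix any $\alpha_i>0$ and $\Sigma_i=\Sigma_i^\top>0$. Let $P_i=P_i^\top>0$ solve the standard regulator Riccati equation
\begin{equation}\label{eq:are}
A_i^\top P_i+P_iA_i-\alpha_iP_iB_iB_i^\top P_i+\Sigma_i=0,
\end{equation}
which has such a solution because $(A_i,B_i)$ is controllable. Set $s_i=B_i^\top P_ie_{x_i}$ and $\kappa_{\psi_i}=\|\psi_i\|\|\psi_i^{-1}\|$. With $\omega_i=\omega_i(x_i,t)$, the regressors are
\begin{gather*}
\Omega_{i,0}=1+\|\psi_i\|^2\omega_i^2,\qquad
\Omega_{i,1}=2\|\psi_i\|\|\Pi_{i1}z_i\|\omega_i,\\
\Omega_{i,2}=2\kappa_{\psi_i}\|Q_iz_i\|,\qquad
\Omega_{i,3}=2\kappa_{\psi_i}\|K_ir_i\|,\\
\Omega_{i,4}=2\|\psi_i\|.
\end{gather*}
The virtual actuator is
\begin{equation}\label{eq:va}
\begin{aligned}
u_i^r&=-\frac12\rho_i\Omega_{i,0}s_i-\sum_{q=1}^4\frac{\beta_{i,q}^2\Omega_{i,q}^2s_i}{\beta_{i,q}\Omega_{i,q}\|s_i\|+\mu_i},\\
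\dot\rho_i&=b_{\rho i}\bigl(\Omega_{i,0}\|s_i\|^2-\mu_i\rho_i\bigr),\\
\dot\beta_{i,q}&=b_{\beta i,q}\bigl(\Omega_{i,q}\|s_i\|-\mu_i\beta_{i,q}\bigr),\quad 1\le q\le4.
\end{aligned}
\end{equation}
The rates $b_{\rho i}$ and $b_{\beta i,q}$ are positive, and $\mu_i\in L_1[0,\infty)$ is positive and continuous.

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:mp}, \ref{as:meas}, and \ref{as:x}--\ref{as:w} hold, let the filter be admissible, and let $r_i$ be bounded and continuous. For every $\alpha_i>0$ and every initial state with $\rho_i(0)>0$ and $\beta_{i,q}(0)>0$, the system \eqref{eq:filter}, \eqref{eq:err}, \eqref{eq:va} has a unique Carath\'eodory solution on $[0,\infty)$. Along it, all local signals are bounded, $u_i^r$ is continuous, and $e_{x_i}\to0$, $e_{\eta_i}\to0$.
\end{theorem}

\begin{proof}
We omit the index $i$. The existence theorem applies on the domain where the gains are positive, and gives a unique maximal solution on $[0,t_*)$. The state $z$ is bounded because $F$ is Hurwitz. Put $\zeta=\col(e_x,e_\eta)$ and
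\[
(k_0,h_0)=(\rho,\Omega_0\|s\|^2),\qquad (k_q,h_q)=(\beta_q,\Omega_q\|s\|)
\]
for $1\le q\le4$. These five pairs satisfy \eqref{eq:gain}.

Let $R=R^\top>0$ solve $\Gamma^\top R+R\Gamma=-3I$. By Young's inequality,
\[
\tfrac{d}{dt}(e_\eta^\top Re_\eta)\le-2\|e_\eta\|^2+\|R\Lambda C\|^2\|e_x\|^2 .
\]
Take $c=\lambda_{\min}(\Sigma)/(2+\|R\Lambda C\|^2)$ and $V=e_x^\top Pe_x+c\,e_\eta^\top Re_\eta$. Then \eqref{eq:err}, \eqref{eq:are}, and $\|s\|^2\le h_0$ give
\begin{equation}\label{eq:V}
\dot V\le-2c\|\zeta\|^2+\alpha h_0+2s^\top w+2s^\top\Delta u^r .
\end{equation}

Let $\kappa=\max\{\|L\|,\kappa_x,\kappa_u,\kappa_w\}$. Bound \eqref{eq:w} term by term, and use the Cauchy--Schwarz estimate $\|e_\eta\|+\|\psi\|\omega\|e_x\|\le\sqrt{\Omega_0}\|\zeta\|$. This gives $\|w\|\le\kappa\sqrt{\Omega_0}\|\zeta\|+\frac\kappa2\sum_{q=1}^4\Omega_q$, and therefore
\[
2s^\top w\le c\|\zeta\|^2+\frac{\kappa^2}{c}h_0+\kappa\sum_{q=1}^4h_q .
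\]
Since $u^r$ is a negative multiple of $s$, Assumption~\ref{as:u} gives
\[
\begin{aligned}
2s^\top\Delta u^r&\le-\chi k_0h_0-2\chi\sum_{q=1}^4\frac{(k_qh_q)^2}{k_qh_q+\mu}\\
&\le-\chi\sum_{q=0}^4k_qh_q+4\chi\mu,
\end{aligned}
\]
where we dropped the factor $2$ and applied \eqref{eq:frac}. With $\theta=(\alpha+\kappa+\kappa^2/c)/\chi$, inequality \eqref{eq:V} now yields
\[
\dot V\le-c\|\zeta\|^2+\chi\sum_{q=0}^4(\theta-k_q)h_q+4\chi\mu .
\]

Apply Lemma~\ref{lem:gain} with $U=c\|\zeta\|^2$. The solution stays in a compact subset of its domain, so $t_*=\infty$. Moreover, $V$ has a limit, and $V$ is integrable because $\|\zeta\|^2$ is. The limit is therefore zero, and $\zeta\to0$.

Boundedness of $z$ and $\zeta$ bounds $x$ and $\eta$, and hence $\omega$ and the regressors. The $q$th fraction in \eqref{eq:va} has norm at most $\beta_q\Omega_q$, so $u^r$, $u_{\mathrm{nom}}$, and $u$ are bounded. The input $u^r$ is continuous because it is built from continuous signals and $\mu>0$.
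\end{proof}

\begin{remark}
In \cite{nkm}, $\alpha_i$ must exceed a threshold so that $P_iB_iL_i$ is small. No threshold is needed here. The term $L_ie_{\eta_i}$ enters through $B_i$, so the gain $\rho_i$ dominates it along with the state-correlated attack.
\end{remark}

\subsection{Network Protocol and Containment of the Commands}
Follower $i$ maintains an interface state $\sigma_i\in\mathbb R^m$. Writing $\sigma_\ell=\phi_\ell$ for $\ell\in\mathcal T$, the protocol is
\begin{equation}\label{eq:net}
\begin{aligned}
\vartheta_i&=\sum_{j\in\mathcal F\cup\mathcal T}a_{ij}(\sigma_i-\sigma_j),\\
\dot\sigma_i&=-\vartheta_i-\frac{\gamma_i^2\vartheta_i}{\gamma_i\|\vartheta_i\|+\varpi_i},\\
\dot\gamma_i&=b_{\gamma i}\bigl(\|\vartheta_i\|-\varpi_i\gamma_i\bigr),
\end{aligned}
\end{equation}
where $b_{\gamma i}>0$, and $\varpi_i\in L_1[0,\infty)$ is positive and continuous.

\begin{theorem}\label{thm:net}
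Let Assumptions~\ref{as:graph} and \ref{as:lead} hold. For every initial state with $\gamma_i(0)>0$, the system \eqref{eq:net} has a unique Carath\'eodory solution on $[0,\infty)$. For each $i\in\mathcal F$, the signals $\sigma_i$, $\dot\sigma_i$, and $\gamma_i$ are bounded, and
\[
\lim_{t\to\infty}\dist\bigl(\sigma_i(t),\co\Phi_L(t)\bigr)=0 .
\]
\end{theorem}

\begin{proof}
As before, there is a unique maximal solution with positive gains on some $[0,t_*)$. Let $h_i=\|\vartheta_i\|$, which is locally absolutely continuous, and let $v_j=\|\dot\sigma_j\|$ be the speed of node $j$. Then
\begin{equation}\label{eq:speed}
\dot h_i\le\sum_{j\in\mathcal F\cup\mathcal T}a_{ij}(v_j-v_i),\qquad i\in\mathcal F .
\end{equation}
Where $h_i>0$, this follows from $\dot h_i=\vartheta_i^\top\dot\vartheta_i/h_i$ and $\dot\sigma_i=-v_i\vartheta_i/h_i$. Where $h_i=0$, we have $v_i=0$, and $\dot h_i$ vanishes if it exists, because $h_i$ is at a minimum.

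The leaders' speeds are at most $\bar\nu$, so stacking \eqref{eq:speed} over $\mathcal F$ gives $\dot h\le H_F(\bar\nu\mathbf 1-v)$. Since $p^\top H_F=\mathbf 1^\top$, the function $J=p^\top h$ satisfies $\dot J\le M\bar\nu-\sum_{i\in\mathcal F}v_i$. Also $J\ge p_ih_i$, and $h_iv_i\ge\gamma_ih_i-\varpi_i$ by \eqref{eq:frac}. Hence
\[
\begin{aligned}
J\dot J&\le\sum_{i\in\mathcal F}p_ih_i(M\bar\nu-v_i)\\
&\le\sum_{i\in\mathcal F}p_i(M\bar\nu-\gamma_i)h_i+\sum_{i\in\mathcal F}p_i\varpi_i .
\end{aligned}
\]
Apply Lemma~\ref{lem:gain} with $V=J^2/2$ and $U=0$. The gains stay in a compact subset of $(0,\infty)$, and $J$ is bounded, integrable, and convergent.

Solving the first line of \eqref{eq:net} for the follower states gives
\begin{equation}\label{eq:sigma}
\sigma_i=\sum_{j\in\mathcal F}(H_F^{-1})_{ij}\vartheta_j+\sum_{\ell\in\mathcal T}W_{i\ell}\phi_\ell .
\end{equation}
Thus $\sigma_i$ is bounded and $t_*=\infty$. The speed $v_i\le h_i+\gamma_i$ is bounded as well. Being integrable and convergent, $J$ tends to zero. The first sum in \eqref{eq:sigma} therefore tends to zero, while the second lies in $\co\Phi_L(t)$.
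\end{proof}

\subsection{Interconnection and Containment of the Outputs}
The layers are connected by
\begin{equation}\label{eq:link}
r_i=T_i\sigma_i,\qquad T_i=-(H_iF_i^{-1}G_i)^{-1}.
\end{equation}
The matrix $X_i=-F_i^{-1}G_iT_i$ satisfies $F_iX_i+G_iT_i=0$ and $H_iX_i=I$. We can now answer Problem~\ref{prob}.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:graph}--\ref{as:w} hold. Apply \eqref{eq:unom}, \eqref{eq:va}, \eqref{eq:net}, and \eqref{eq:link} with admissible filters, positive initial gains, and any $\alpha_i>0$. Then every closed-loop signal is bounded, $e_{x_i}\to0$, $e_{\eta_i}\to0$, and, for each $i\in\mathcal F$,
\begin{multline}\label{eq:residual}
\limsup_{t\to\infty}\dist\bigl(y_i(t),\co\Phi_L(t)\bigr)\\
\le\Bigl(\int_0^\infty\|H_ie^{F_i\tau}X_i\|\,d\tau\Bigr)\limsup_{t\to\infty}\|\dot\sigma_i(t)\| .
\end{multline}
\end{corollary}

\begin{proof}
The protocol \eqref{eq:net} does not involve the plants. By Theorem~\ref{thm:net}, its signals are bounded and $r_i$ is bounded and continuous. Theorem~\ref{thm:local} then gives every claim except \eqref{eq:residual}.

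The mismatch $\tilde z_i=z_i-X_i\sigma_i$ obeys $\dot{\tilde z}_i=F_i\tilde z_i-X_i\dot\sigma_i$, and $y_i-\sigma_i=C_ie_{x_i}+H_i\tilde z_i$. Consequently,
\[
y_i(t)-\sigma_i(t)=o(1)-\int_0^tH_ie^{F_i\tau}X_i\,\dot\sigma_i(t-\tau)\,d\tau .
\]
The kernel is integrable and $\dot\sigma_i$ is bounded. By the reverse Fatou lemma, $\limsup_{t\to\infty}\|y_i-\sigma_i\|$ is at most the right-hand side of \eqref{eq:residual}. Since $\dist(\sigma_i,\co\Phi_L)\to0$, the bound \eqref{eq:residual} follows.
\end{proof}

\begin{remark}
Theorems~\ref{thm:local} and \ref{thm:net} and Corollary~\ref{cor:main} contain the statements with the same numbers in \cite{nkm}, and the residual in \eqref{eq:residual} is the one obtained there. Because the controller is unchanged, the quadrotor simulations in \cite[Sec.~IV]{nkm} also illustrate these results.
\end{remark}

\section{Conclusion}
The recovery and containment guarantees of \cite{nkm} were derived, under the original assumptions, from one lemma on scalar gains with integrable leakage. For such a gain, the error accumulated while the gain lies below any fixed level is finite, whatever the rest of the system does. Each layer therefore needs only one inequality of the form \eqref{eq:key}, for a function of its errors alone. The argument also shows that the virtual actuator works for every positive Riccati parameter.

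\end{document}
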